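# The Complexity of Soft Constraints with Cancellative, Partially Ordered Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity of soft constraint problems over finite domains is fully classified when costs are rational numbers. In many applications, however, costs are only partially ordered, and the task is to find an assignment that no other assignment dominates.

We classify this task for every finite language over a finite domain whose costs lie in a cancellative, partially ordered valuation structure. Such structures include real, lexicographic and Pareto costs. Let $p$ be an odd prime larger than the domain size. If every feasible instance with a symmetry of order $p$ has a non-dominated assignment with the same symmetry, then a non-dominated assignment can be found in polynomial time, given the ability to compare costs. Otherwise the problem is NP-hard.

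For rational Pareto costs the criterion is decidable, and when it holds the problem is solved in polynomial time by one fixed lexicographic sequence of weighted sums. The weights can be chosen algebraic, but not always rational. Finally, we show that without cancellation the framework contains the search version of every finite promise constraint satisfaction problem.

**Keywords:** soft constraints, valuation structure, multi-objective optimisation, scalarisation, cyclic operation, dichotomy.

## 1 Introduction

A soft constraint attaches a cost to each combination of values for some variables, and these costs are aggregated to evaluate an assignment. In the valued framework [19] costs are totally ordered. The semiring framework [4] allows a partial order, as is needed when there are several criteria or only qualitative preferences [10, 17]. There is then usually no best assignment, and we look for an *efficient* one: a feasible assignment such that no other has strictly smaller cost.

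**Example 1.1** A set of tasks must be divided between two sites. Costs are pairs (risk, delay), added and compared componentwise. Each task has a cost at each site, and some pairs of tasks interact in one of two ways:

- the pair costs $(1,0)$ if it shares a site, and $(0,2)$ otherwise;
- the pair costs $(0,1)$ if it shares a site, and $(2,0)$ otherwise.

Minimising either criterion alone includes MAX-CUT, and so is NP-hard. The sum of the criteria, however, is minimised by a minimum cut, and this gives an efficient assignment. □

The device used here, replacing the partial order by a total one, is called *scalarisation*. It is not obviously the only source of tractability. An algorithm might choose its weights after seeing the instance, or return an efficient assignment that minimises no weighted sum.

The systematic study of soft constraint languages was begun by Cohen, Cooper, Jeavons and Krokhin [8]. They classified the Boolean languages with real costs, and asked what happens for other valuation structures and for partially ordered costs. For rational costs their programme has been completed. Thapper and Živný [20] settled the finite-valued case. Kozik and Ochremiak [16] and Kolmogorov, Krokhin and Rolínek [14] reduced the general case to the crisp dichotomy, later proved by Bulatov [5] and Zhuk [21]. Horčík, Moraschini and Vidal [11] studied locally finite, totally ordered structures. We know of no earlier classification for the problem of finding an efficient assignment under a partial order.

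In this paper we give such a classification for all finite languages over finite domains and all *cancellative* valuation structures (Theorem 7.1). The dividing line is whether symmetric instances always have symmetric efficient assignments. If they do, then the problem is solvable in polynomial time with cost comparisons, and if not, it is NP-hard.

For rational Pareto costs we show that the criterion is decidable and that, unless P = NP, scalarisation accounts for every tractable language (Theorem 7.2). The correct scalarisation can be unexpected. Example 7.3 gives a tractable language with two criteria for which every non-zero rational weighted sum is NP-hard. Proposition 7.4 shows what stands in the way of removing cancellation.

The tractability proof cannot follow the usual route of passing to a core and then fixing the values of variables. Take a relation that contains the all-zero tuple but is NP-hard with constants. Let a first criterion charge for its non-zero tuples, and let a lexicographically less important criterion supply unary preferences for every value. The problem is trivial, yet no value can be discarded and fixing values makes it NP-hard. We avoid this difficulty by combining linear programming with a consistency test in a finite free algebra. The resulting relaxation does not depend on the order, and it is exact for all the relevant scalarisations simultaneously (Theorem 6.3).

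We use the crisp dichotomy as a black box, and borrow several ideas. The role of cyclic symmetry comes from [3, 16], and our test instances are indicator problems [13]. Lemma 3.4 resembles the replication argument of Debreu and Scarf [9]. The consistency test is related to the free structures of [2] and the singleton tests of [7]. Proposition 6.1 adapts the rounding strategy of [14, 15].

## 2 Definitions

**Definition 2.1** A **valuation structure** $\Omega$ is a partially ordered set with a least element $0$ and a greatest element $\infty\ne0$, together with a commutative, associative, monotone operation $\oplus$ with identity $0$. Elements other than $\infty$ are called **finite**.

We call $\Omega$ **cancellative** if, for all finite $\alpha,\beta,\gamma$, the element $\alpha\oplus\gamma$ is finite, and $\alpha\oplus\gamma\le\beta\oplus\gamma$ implies $\alpha\le\beta$.

For total orders this is the strict monotonicity of [19].

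**Example 2.2** Each of the following is cancellative under addition, once a single element $\infty$ is adjoined:

- the non-negative reals;
- $\mathbb R_+^k$ with the lexicographic order;
- $\mathbb Q_+^k$ with the componentwise order (**rational Pareto costs**);
- the positive semidefinite matrices of a given size, with the Loewner order. □

**Definition 2.3** A **language** $\Gamma$ over a finite set $D$ is a finite set of functions from powers of $D$ to $\Omega$. An **instance** consists of a finite set $V$ of variables and a finite multiset of constraints. A constraint $c$ applies some $\phi_c\in\Gamma$ to a tuple of variables, its **scope**.

For an assignment $s:V\to D$, we write $s(c)$ for the tuple of values on the scope of $c$. The cost of $s$ is $\bigoplus_c\phi_c(s(c))$. The assignment is **feasible** if its cost is finite, and **efficient** if, in addition, no assignment has strictly smaller cost.

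The problem $\mathrm{VCSP}(\Gamma)$ is to find an efficient assignment, or report that none is feasible.

We call $\Gamma$ **tractable** if this can be done in polynomial time, where comparing two sums of costs from $\Gamma$ counts as one step. For rational Pareto costs this is ordinary polynomial time. We call $\Gamma$ **NP-hard** if $\mathrm{VCSP}(\Gamma)$ is NP-hard under polynomial-time Turing reductions. Our reductions make no comparisons in $\Omega$. The set of tuples on which $\phi$ is finite is denoted $\mathrm{Feas}(\phi)$.

Until Proposition 7.4, $\Omega$ is cancellative. We may then replace costs by integer vectors. Let $\gamma_1,\dots,\gamma_k$ be the finite values occurring in $\Gamma$, and represent $\gamma_i$ by the $i$th unit vector. For $x\in\mathbb N^k$ put $\mathrm{val}(x)=\bigoplus_i x_i\gamma_i$, and let
$$K=\{x-y\mid x,y\in\mathbb N^k,\ \mathrm{val}(y)<\mathrm{val}(x)\}.$$
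By cancellation, whether $\mathrm{val}(y)<\mathrm{val}(x)$ depends only on $x-y$. Write $\mathrm{cost}(s)\in\mathbb Z^k$ for the cost vector of a feasible assignment. Then
$$K+K\subseteq K,\qquad 0\notin K,\qquad s'\text{ is strictly better than }s\iff \mathrm{cost}(s)-\mathrm{cost}(s')\in K. \tag{1}$$
Our arguments use only (1). For rational Pareto costs we may therefore use the costs themselves, scaled to be integral, with $K=\mathbb N^k\setminus\{0\}$.

Operations are applied to tuples coordinatewise. An operation $g$ is **cyclic** if $g(x_1,\dots,x_m)=g(x_2,\dots,x_m,x_1)$, and **idempotent** if $g(x,\dots,x)=x$.

**Theorem 2.4 ([3, 5, 6, 21])** *Let $\Delta$ be a finite set of relations on a finite set $A$.*

1. *If $\Delta$ is preserved by a cyclic operation of arity at least 2, then $\mathrm{CSP}(\Delta)$ can be decided, and a solution found, in polynomial time.*
2. *If, for some prime $p>|A|$, no cyclic operation of arity $p$ preserves $\Delta$, then $\mathrm{CSP}(\Delta)$ is NP-complete.*

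Idempotence is not required here, because cyclic polymorphisms pass in both directions between a structure and its core.

We assume $|D|\ge2$ and fix an odd prime $p>|D|$. From now on, all cyclic operations have arity $p$.

## 3 Rankings and Symmetry

**Definition 3.1** A **ranking** is a total preorder $\preceq$ on $\mathbb Q^k$ such that $x\preceq y$ implies $x+z\preceq y+z$. We write $x\approx y$ when $x\preceq y\preceq x$. A ranking is **admissible** if $x\succ0$ for all $x\in K$. A feasible assignment of $\preceq$-least cost is called **optimal**.

For an admissible ranking, optimal assignments are efficient. Every ranking is a lexicographic scalarisation: there are real linear forms $\lambda_1,\dots,\lambda_r$ such that $\preceq$ compares the vectors $(\lambda_1(x),\dots,\lambda_r(x))$ lexicographically. This is the classification of orders on $\mathbb Q^n$ [18], applied to the quotient by the subspace $\{x\mid x\approx0\}$.

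**Definition 3.2** A **symmetry** of an instance is a permutation $\pi$ of its variables, with $\pi^p$ the identity, that preserves the multiset of constraints. An assignment $s$ is **invariant** if $s\pi=s$.

A ranking is **tame** for $\Gamma$ if every feasible instance has, for each of its symmetries, an invariant optimal assignment.

For tuples $t_1,\dots,t_p$, let $\phi[t_1,\dots,t_p]$ denote the constraint on the variable set $D^p$ whose function is $\phi$ and whose $j$th variable is $(t_1[j],\dots,t_p[j])$. An assignment $f:D^p\to D$ gives this constraint the cost $\phi(f(t_1,\dots,t_p))$.

A **test instance** is an instance on $D^p$ for which rotation of coordinates is a symmetry. Its invariant assignments are the cyclic operations.

**Lemma 3.3** *For any ranking the following are equivalent:*

1. *the ranking is tame;*
2. *every feasible test instance has a cyclic optimal assignment;*
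3. *some cyclic operation preserves the set of optimal assignments of every instance.*

**Proof:** Clearly 1 implies 2. If $g$ is as in 3 and $s$ is optimal, then $g(s,s\pi,\dots,s\pi^{p-1})$ is optimal and invariant. So 3 implies 1.

Suppose 3 fails. For each cyclic $g$, choose an instance $\mathcal P_g$ with optimal assignments $s_1,\dots,s_p$ such that $g(s_1,\dots,s_p)$ is not optimal. Form the test instance $\mathcal Q_g$ with constraints
$$\phi_c[s_i(c),\dots,s_{i+p-1}(c)]$$
for all constraints $c$ of $\mathcal P_g$ and all $i$ modulo $p$. The cost of $f$ in $\mathcal Q_g$ is the sum of the costs of the assignments $f(s_i,\dots,s_{i+p-1})$ in $\mathcal P_g$. Hence the projections are optimal for $\mathcal Q_g$, and $g$ is not.

Now add all the $\mathcal Q_g$ together on $D^p$. They have a common optimal assignment, so any optimal assignment of the sum is optimal for each of them. It cannot be cyclic, so 2 fails. □

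An efficient assignment need not minimise any weighted sum. The next lemma shows that, after replication, some part of it must do so.

**Lemma 3.4** *Fix $d_1,\dots,d_q\in K$. There is a polynomial $N$ with the following property. Let $\mathcal P$ be an instance with $n$ constraints, and let $s$ be efficient for the disjoint union of $N(n)$ copies of $\mathcal P$. Then there is a linear form $\lambda$, with all $\lambda(d_i)>0$, such that the restriction of $s$ to some copy minimises $\lambda(\mathrm{cost})$ over the feasible assignments of $\mathcal P$.*

**Proof:** Let $Z$ be the set of costs of feasible assignments of $\mathcal P$. Choose an integer $b\ge1$, linear in $n$, that bounds in absolute value the entries of the $d_i$ and of all differences of elements of $Z$. Then $|Z|\le(b+1)^k$. Put
$$B=(k+1)!\,b^{k+1},\qquad N=(k+1)B(b+1)^k.$$
Some $z\in Z$ is the cost of $s$ on at least $(k+1)B$ copies.

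Suppose no $\lambda$ satisfies $\lambda(d_i)\ge1$ for all $i$ and $\lambda(y-z)\ge0$ for all $y\in Z$. By Farkas' Lemma, the system
$$\sum_{y\in Z}\alpha_y(y-z)+\sum_i\beta_id_i=0,\qquad\sum_i\beta_i=1$$
has a non-negative solution. A basic solution has at most $k+1$ non-zero entries. By Cramer's rule, some positive multiple of it is integral with entries at most $B$.

Using this multiple, for each $y$ reassign $\alpha_y$ of the copies of cost $z$ so that they have cost $y$. The total cost falls by $\sum_i\beta_id_i\in K$, contradicting efficiency. □

**Theorem 3.5** *A language has a tame admissible ranking if and only if every feasible instance has, for each of its symmetries, an invariant efficient assignment.*

**Proof:** The forward implication is immediate.

For the converse, regard the statements "$x\preceq y$" as propositional variables. The axioms for a ranking are propositional formulas. So is each requirement $d\succ0$, and so is the requirement that a given symmetric instance has an invariant optimal assignment. By compactness, it suffices to find a ranking that meets the requirements for finitely many $d_1,\dots,d_q\in K$ and finitely many feasible symmetric instances.

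Let $\mathcal P$ be the disjoint union of these instances. Any disjoint union of copies of $\mathcal P$ inherits a symmetry acting within each copy, and so has an invariant efficient assignment. Lemma 3.4 gives a form $\lambda$, positive on each $d_i$, and an invariant assignment of $\mathcal P$ minimising $\lambda(\mathrm{cost})$. The ranking defined by $\lambda$ meets all the chosen requirements. □

## 4 NP-hard Languages

**Theorem 4.1** *If some feasible instance $\mathcal P$ has a symmetry $\pi$ for which no invariant assignment is efficient, then $\Gamma$ is NP-hard.*

**Proof:** For each feasible invariant assignment, choose a strictly better assignment. Let $d_1,\dots,d_q\in K$ be the resulting cost differences. For a form $\lambda$ that is positive on all $d_i$, let $R_\lambda$ be the set of feasible assignments of $\mathcal P$ minimising $\lambda(\mathrm{cost})$, viewed as a relation on $D$.

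This relation is non-empty, is closed under $s\mapsto s\pi$, and has no invariant element. No cyclic $g$ preserves it, because $g(s,s\pi,\dots,s\pi^{p-1})$ is invariant. By Theorem 2.4, $\mathrm{CSP}(\{R_\lambda\})$ is NP-complete. As $\lambda$ varies, only finitely many relations $R_1,\dots,R_h$ arise.

Given a propositional formula, compute for each $i$ an instance $\mathcal H_i$ of $\mathrm{CSP}(\{R_i\})$ that is satisfiable exactly when the formula is. Replace every constraint of $\mathcal H_i$ by a copy of $\mathcal P$ on its scope, obtaining $\mathcal H_i'$. If $\mathcal H_i$ is satisfiable and $R_i=R_\lambda$, then the feasible assignments of $\mathcal H_i'$ minimising $\lambda(\mathrm{cost})$ are exactly the solutions of $\mathcal H_i$.

Let $\mathcal H$ be the disjoint union of the $\mathcal H_i'$. Replicate $\mathcal H$ as in Lemma 3.4 and ask for an efficient assignment. Accept if one is returned and it solves some $\mathcal H_i$ on some copy.

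Acceptance implies that the formula is satisfiable. Conversely, if it is satisfiable, then $\mathcal H$ is feasible, and on some copy the returned assignment minimises $\lambda(\mathrm{cost})$ for a form $\lambda$ positive on all $d_i$. On that copy it solves the $\mathcal H_i$ with $R_i=R_\lambda$. □

## 5 Two Relaxations

In this section and the next we fix an instance $\mathcal P$. We may assume that it has a constraint and that every variable occurs in some scope.

A **list system** $X$ specifies a set $X_c\subseteq\mathrm{Feas}(\phi_c)$ for each constraint $c$. A **solution** of $X$ is an assignment with $s(c)\in X_c$ for all $c$. An operation **preserves** $X$ if it preserves every $X_c$.

**Definition 5.1** An **$m$-coupling** $\nu$ specifies a rational probability distribution $\nu_c$ on $\mathrm{Feas}(\phi_c)^m$ for each $c$. We require that, for $(t_1,\dots,t_m)$ drawn from $\nu_c$, the distribution of $(t_1[j],\dots,t_m[j])$ depends only on the variable in position $j$ of the scope of $c$.

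A 1-coupling $\mu$ is called a **fractional assignment**. Its cost is
$$\mathrm{cost}(\mu)=\sum_c\mathbb E_{t\sim\mu_c}\,\phi_c(t)\in\mathbb Q^k.$$

Fractional assignments are the rational points of the basic linear programming relaxation, and we identify feasible assignments with point masses. We use the following terminology.

- The coupling $\nu$ is **on** $X$ if the support of each $\nu_c$ lies in $X_c^m$. It is **full on** $X$ if each support equals $X_c^m$.
- The fractional assignment $\bar\nu$ is the average of the $m$ marginals of $\nu$.
- The coupling $\mu^m$ consists of $m$ independent copies of $\mu$.
- For an $m$-ary operation $f$, $f(\nu)$ is the image of $\nu$ under $f$. It is a fractional assignment provided it uses only feasible tuples.

The second relaxation uses terms in place of distributions. Let $\mathcal A$ be the finite set of all algebras $(A,g)$ with $\emptyset\ne A\subseteq D$ and $g$ idempotent and cyclic. Let $F$ be the free algebra on the generating set $D$ in the variety generated by $\mathcal A$. Concretely, its elements are terms in one $p$-ary symbol with the elements of $D$ as variables. Two terms are identified if they define the same function in every member of $\mathcal A$.

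The algebra $F$ is finite and contains $D$, and its operation is idempotent and cyclic. Every map from $D$ to $F$, or to a member of $\mathcal A$, extends to a homomorphism from $F$. We write $\langle X_c\rangle$ for the closure of $X_c$ under the operation of $F$.

**Definition 5.2** A tuple $t\in X_c$ is **supported** in $X$ if there is a map $\sigma:V\to F$ with $\sigma(c)=t$ and $\sigma(c')\in\langle X_{c'}\rangle$ for all constraints $c'$. The system $X$ is **consistent** if all its tuples are supported.

We denote by $\mathcal S$ the set of fractional assignments whose supports form a consistent list system.

Whether a tuple is supported can be decided in polynomial time by Theorem 2.4, since the operation of $F$ preserves singletons and each $\langle X_c\rangle$. Every feasible assignment belongs to $\mathcal S$. A union of consistent systems is consistent, so $\mathcal S$ is convex. Here and below, convex combinations have rational coefficients.

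**Lemma 5.3** *Let $X$ be consistent, and let $f:D^m\to D$ map each $X_c^m$ into $\mathrm{Feas}(\phi_c)$. Then the system with lists $f(X_c^m)$ is consistent.*

**Proof:** We extend $f$ to $\hat f:F^m\to F$ one argument at a time, for $i=m,\dots,1$. For $a_1,\dots,a_{i-1}\in D$ and $u_i,\dots,u_m\in F$, define $\hat f(a_1,\dots,a_{i-1},u_i,\dots,u_m)$ to be the image of $u_i$ under the endomorphism of $F$ that extends
$$a\mapsto\hat f(a_1,\dots,a_{i-1},a,u_{i+1},\dots,u_m).$$

We claim that $\hat f$, applied coordinatewise, maps $X_c^{i-1}\times\langle X_c\rangle^{m-i+1}$ into $\langle f(X_c^m)\rangle$. This holds for $i=m+1$. Suppose it holds for $i+1$, and fix all arguments except the $i$th. The resulting map is a homomorphism that sends $X_c$ into the subalgebra $\langle f(X_c^m)\rangle$. It therefore sends $\langle X_c\rangle$ there too, proving the claim.

If $\sigma_1,\dots,\sigma_m$ support $t_1,\dots,t_m\in X_c$, then the case $i=1$ shows that $\hat f(\sigma_1,\dots,\sigma_m)$ supports $f(t_1,\dots,t_m)$. □

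**Lemma 5.4** *Let $X$ be consistent and preserved by a cyclic operation $g$ on $D$. Put $u(x)=g(x,\dots,x)$, and choose $n\ge1$ so that $e=u^n$ satisfies $e\circ e=e$. Then for each $t\in X_c$ there is a solution $s$ of $X$ with $s(c)=e(t)$.*

**Proof:** The operation $g'=u^{2n-1}\circ g$ is cyclic, preserves $X$, takes values in $A=e(D)$, and is idempotent on $A$. So $e$ extends to a homomorphism $F\to(A,g')$.

This homomorphism sends each $X_{c'}$ into the set of its tuples that have all entries in $A$. That set is closed under $g'$, so $\langle X_{c'}\rangle$ is also sent into $X_{c'}$. Composing the homomorphism with a map that supports $t$ gives $s$. □

## 6 Symmetry and Tractable Languages

### 6.1 Rounding

We first deal with a single real objective. The next result is a variant of Theorem 22 of [14], and follows the same plan of constructing symmetric operations of increasing arity. We give a full proof because our costs may be irrational, and because our hypothesis concerns the whole instance and not its individual cost functions.

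**Proposition 6.1** *Let $X$ be a consistent system on which there is a fractional assignment, and let $\ell(\mu)=\lambda(\mathrm{cost}(\mu))$ for a real linear form $\lambda$. Suppose that for every $p$-coupling $\nu$ on $X$ there is a cyclic operation $f$ preserving $X$ with $\ell(f(\nu))\le\ell(\bar\nu)$.*

*Then the minimum of $\ell$ over the fractional assignments on $X$ is attained by a solution of $X$.*

**Proof:** The $p$-couplings on $X$ are the rational points of a rational polytope. By the minimax theorem, there is a probability distribution $\omega$ on the cyclic operations preserving $X$ such that
$$\mathbb E_{f\sim\omega}\,\ell(f(\nu))\le\ell(\bar\nu)\quad\text{for all such }\nu. \tag{2}$$

**Step 1: discarding unused tuples.** Choose $g$ in the support of $\omega$, and define $u$ and $e$ as in Lemma 5.4. If $\mu$ minimises $\ell$ on $X$, then so does $u(\mu)$, by (2) applied to the coupling of $p$ identical copies of $\mu$. Hence $e(\mu)$ is also a minimiser.

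By Lemma 5.4, $e(\mu)$ is on the system
$$Y_c=\{s(c)\mid s\text{ is a solution of }X\}.$$
This system has the same solutions as $X$, and is preserved by every operation preserving $X$. We replace $X$ by $Y$, retaining (2). Let $D_v$ be the set of values that solutions give to the variable $v$.

**Step 2: symmetric operations.** An $m$-ary *local operation* is a family $h$ of maps $h_v:D_v^m\to D_v$ that preserves $X$ when $h_v$ is used at the positions occupied by $v$. Local operations can be composed, and each solution defines a constant one.

We show by induction on $m\ge2$ that there is a distribution $\omega_m$ on fully symmetric $m$-ary local operations that satisfies (2) for all $m$-couplings on $X$.

By the minimax theorem, it suffices to fix an $m$-coupling $\nu$ and find a fully symmetric $h$ with
$$\Phi(h):=\ell(h(\nu))\le\ell(\bar\nu).$$
Averaging $\nu$ over all permutations of its $m$ coordinates changes neither side. So we may assume that $\nu$ is invariant under these permutations. Then $\Phi(h)$ is unchanged by permuting the arguments of $h$.

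Let $(q,\eta)$ be $(p,\omega)$ if $m=2$, and $(m-1,\omega_{m-1})$ otherwise. For $m$-ary local operations $h_1,\dots,h_q$, the joint image of $\nu$ under them is a $q$-coupling on $X$. Hence
$$\mathbb E_{g\sim\eta}\,\Phi(g(h_1,\dots,h_q))\le\frac1q\sum_i\Phi(h_i). \tag{3}$$

For $a\in D_v^m$, let $a'$ be $a$ with its first two entries exchanged, and put
$$\mathrm{Eq}(h)=\{(v,a)\mid h_v(a)=h_v(a')\}.$$
Let $H_0$ be the set of local operations that are symmetric in their last $m-1$ arguments, and let $\Phi^*$ be the minimum of $\Phi$ on $H_0$. The first projection shows that $\Phi^*\le\ell(\bar\nu)$.

Let $E$ be maximal among the sets $\mathrm{Eq}(h)$ for minimisers $h\in H_0$. If $E$ contains every pair $(v,a)$, then the corresponding minimiser is fully symmetric and we are done. Suppose instead that $(v,a)\notin E$.

Put
$$H=\{h\in H_0\mid \mathrm{Eq}(h)\supseteq E\},\qquad H^*=\{h\in H\mid\Phi(h)=\Phi^*\}.$$
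The set $H$ contains the constant local operations, and $g(h_1,\dots,h_q)\in H$ whenever all $h_i\in H$. For $y,z\in D_v$, define
$$\psi(y,z)=\min\{\Phi(h)-\Phi^*\mid h\in H,\ h_v(a)=y,\ h_v(a')=z\},$$
where the empty minimum is $\infty$. The maximality of $E$ and the presence of the constants give
$$0<\psi(y,y)<\infty\quad\text{for all }y\in D_v. \tag{4}$$
From (3) we obtain
$$\mathbb E_{g\sim\eta}\,\psi\big(g_v(y_1,\dots,y_q),\,g_v(z_1,\dots,z_q)\big)\le\frac1q\sum_i\psi(y_i,z_i). \tag{5}$$

For $h\in H^*$, let $h^i$ be $h$ with arguments $1$ and $i$ exchanged, and put $b_i=h^i_v(a)$. Then $\psi(b_1,b_2)=0$. For $g$ in the support of $\eta$, define
$$\tilde h=\begin{cases}g(h^1,h^2,h^1,\dots,h^2,h^1)&\text{if }m=2,\\ g(h^2,h^3,\dots,h^m)&\text{if }m\ge3.\end{cases}$$
Then $\tilde h\in H_0$. Exchanging its first two arguments has the effect of exchanging $h^1$ and $h^2$ in this formula, so $\mathrm{Eq}(\tilde h)\supseteq\mathrm{Eq}(h)$. By (3) and the minimality of $\Phi^*$, every such $\tilde h$ lies in $H^*$. Write $\tilde b_i=\tilde h^i_v(a)$.

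*Case $m=2$.* Here $h^2\in H^*$, so $\psi(b_2,b_1)=0$ too. Since $g$ is cyclic,
$$\tilde b_1=g_v(b_1,b_2,\dots,b_1,b_2,b_1)=g_v(b_2,b_1,\dots,b_2,b_1,b_1).$$
By (5), $\mathbb E\,\psi(\tilde b_1,\tilde b_1)\le\psi(b_1,b_1)/p$. Choosing $h\in H^*$ to minimise $\psi(b_1,b_1)$ now contradicts (4).

*Case $m\ge3$.* Consider the pairs
$$P_1=(b_1,b_2),\qquad P_2=(b_2,b_1),\qquad P_i=(b_i,b_i)\quad(i\ge3),$$
and define $\tilde P_i$ likewise. Since $g$ is symmetric, $\tilde b_i=g_v(b_j:j\ne i)$, and $\tilde P_i$ is obtained by applying $g_v$ to the pairs $P_j$ with $j\ne i$. By (5),
$$\mathbb E\,\psi(\tilde P_i)\le\frac1{m-1}\sum_{j\ne i}\psi(P_j). \tag{6}$$

Put $\Theta(h)=\sum_{i\ge2}\psi(P_i)$, which is positive by (4). The right side of (6) is finite for $i=2$, so $\Theta(\tilde h)$ is finite. Thus $\Theta$ has a finite positive minimum on $H^*$. But summing (6) over $i\ge2$, and using $\psi(P_1)=0$, gives
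$$\mathbb E\,\Theta(\tilde h)\le\frac{m-2}{m-1}\,\Theta(h).$$
This is a contradiction, and the induction is complete.

**Step 3: rounding.** Let $\mu$ minimise $\ell$ on $X$, and let $m\ge2$ be a common denominator of its probabilities. Let $\nu_c$ be a uniformly random ordering of the multiset containing $m\mu_c(t)$ copies of each tuple $t$. This defines an $m$-coupling with $\bar\nu=\mu$.

For a fully symmetric $h$, the image $h(\nu)$ is a point mass, that is, a solution of $X$. By Step 2, one such solution has $\ell(h(\nu))\le\ell(\mu)$. □

### 6.2 Exactness

Fix a tame ranking. We call $\mathcal T\subseteq\mathcal S$ a **lower set** if it is non-empty and convex, and contains every member of $\mathcal S$ whose cost is $\preceq$ the cost of some member of $\mathcal T$.

Let $X(\mathcal T)$ be the union of the supports of the members of $\mathcal T$. By convexity some member of $\mathcal T$ is full on $X(\mathcal T)$, so this system is consistent.

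**Lemma 6.2** *Let $\mathcal T$ be a lower set and $X=X(\mathcal T)$. If $\nu$ is a $p$-coupling that is full on $X$, with $\bar\nu\in\mathcal T$, then some cyclic $f$ preserves $X$ and satisfies $\mathrm{cost}(f(\nu))\preceq\mathrm{cost}(\bar\nu)$.*

*In particular, $X$ is preserved by a cyclic operation and has a solution.*

**Proof:** Averaging $\nu$ over rotations changes neither $\bar\nu$ nor $f(\nu)$ for cyclic $f$. So assume that $\nu$ is invariant under rotation, and let $M$ be a common denominator of its probabilities.

Form the test instance with $M\nu_c(t_1,\dots,t_p)$ copies of $\phi_c[t_1,\dots,t_p]$, for every $c$ and all $t_1,\dots,t_p\in X_c$. A feasible assignment $f$ has cost $M\,\mathrm{cost}(f(\nu))$. The projections are feasible, with cost $M\,\mathrm{cost}(\bar\nu)$. By tameness there is a feasible cyclic $f$ with $\mathrm{cost}(f(\nu))\preceq\mathrm{cost}(\bar\nu)$.

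The supports of $f(\nu)$ are the sets $f(X_c^p)$, so $f(\nu)\in\mathcal S$ by Lemma 5.3. Hence $f(\nu)\in\mathcal T$, which gives $f(X_c^p)\subseteq X_c$.

For the last assertion, take $\nu=\mu_0^p$ with $\mu_0\in\mathcal T$ full on $X$, and apply Lemma 5.4. □

**Theorem 6.3** *Let $\preceq$ be tame, and suppose $\mathcal S\ne\emptyset$. Then $\mathcal P$ is feasible. Moreover, if $o$ is the cost of an optimal assignment, then:*

1. *$\mathrm{cost}(\mu)\succeq o$ for every $\mu\in\mathcal S$;*
2. *the union of the supports of all $\mu\in\mathcal S$ with $\mathrm{cost}(\mu)\approx o$ is preserved by a cyclic operation, and all its solutions are optimal.*

**Proof:** Feasibility follows from Lemma 6.2 with $\mathcal T=\mathcal S$.

**Part 1.** Let the ranking be given by $\lambda_1,\dots,\lambda_r$, and put
$$\delta_j(\mu)=\big(\lambda_i(\mathrm{cost}(\mu)-o)\big)_{1\le i\le j}.$$
Suppose part 1 fails, and let $j$ be least such that $\delta_j(\mu^*)$ is lexicographically negative for some $\mu^*\in\mathcal S$. Then $\delta_{j-1}$ is lexicographically non-negative throughout $\mathcal S$. It follows that
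$$\mathcal T=\{\mu\in\mathcal S\mid\delta_{j-1}(\mu)=0\}$$
is a lower set containing $\mu^*$. Let $X=X(\mathcal T)$, and let $\mu_0\in\mathcal T$ be full on $X$.

For any fractional assignment $\mu$ on $X$ and small rational $\varepsilon>0$, both of
$$\mu_0\pm\varepsilon(\mu-\mu_0) \tag{7}$$
are full on $X$, and so belong to $\mathcal S$. Thus both of $\pm\delta_{j-1}(\mu)$ are non-negative. Hence $\delta_{j-1}$ vanishes on every fractional assignment on $X$.

Put $\ell=\lambda_j(\mathrm{cost})$, and let $\nu$ be any $p$-coupling on $X$. The coupling $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\mu_0^p$ is full on $X$, and $\bar\nu_\varepsilon\in\mathcal T$. Since $\delta_{j-1}$ vanishes on $X$, Lemma 6.2 gives a cyclic $f$ preserving $X$ with $\ell(f(\nu_\varepsilon))\le\ell(\bar\nu_\varepsilon)$. The same $f$ occurs for arbitrarily small $\varepsilon$, and it satisfies $\ell(f(\nu))\le\ell(\bar\nu)$.

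Proposition 6.1 now gives a solution $s$ of $X$ with $\ell(s)\le\ell(\mu^*)<\lambda_j(o)$. As $\delta_{j-1}(s)=0$, we have $\mathrm{cost}(s)\prec o$, a contradiction.

**Part 2.** By part 1, $\mathcal T=\{\mu\in\mathcal S\mid\mathrm{cost}(\mu)\approx o\}$ is a lower set. By Lemma 6.2, a cyclic operation preserves $X(\mathcal T)$.

Let $\mu_0\in\mathcal T$ be full on $X(\mathcal T)$, and let $\mu$ be a solution of $X(\mathcal T)$. Both points in (7) lie in $\mathcal S$, and so have cost $\succeq o$. This forces $\mathrm{cost}(\mu)\approx o$. □

### 6.3 The algorithm

The ranking supplied by Theorem 3.5 comes from a compactness argument. The algorithm does not need to know it.

**Theorem 6.4** *If $\Gamma$ has a tame admissible ranking, then $\Gamma$ is tractable.*

**Proof:** For an instance with $n$ constraints, the possible cost vectors lie in a box in $\mathbb N^k$ of side $O(n)$. For each $z$ in this box, start with the lists $X_c=\mathrm{Feas}(\phi_c)$ and repeat the following steps until nothing changes:

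- delete every tuple that is used by no fractional assignment on $X$ of cost $z$;
- delete every tuple that is not supported in $X$.

The first step uses linear programming and the second uses Theorem 2.4, so the process takes polynomial time. Call the result $X^z$.

No tuple used by a member of $\mathcal S$ of cost $z$ is ever deleted. Conversely, if $X^z$ is non-empty, then it is the support of a member of $\mathcal S$ of cost $z$. Let $Z$ be the set of $z$ for which $X^z$ is non-empty. It contains the cost of every feasible assignment. If $Z$ is empty, report that none is feasible.

Otherwise, for each $z\in Z$ and each cyclic operation $g$ on $D$, close the lists of $X^z$ under $g$ and search for a solution using Theorem 2.4. Let $L$ be the set of feasible assignments found. Output any $s\in L$ such that
$$\mathrm{cost}(s)-z\notin K\quad\text{for all }z\in Z.$$
Such an $s$ is efficient, so it remains to show that one exists.

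Fix a tame admissible ranking. By Theorem 6.3 the instance is feasible. Let $o$ be the cost of an optimal assignment. That assignment is a solution of $X^o$, and $X^o$ is contained in the system of Theorem 6.3(2).

For a cyclic $g$ preserving that system, the closure of $X^o$ under $g$ therefore has a solution, and all its solutions are optimal. So $L$ contains an optimal assignment $s$. By Theorem 6.3(1), $\mathrm{cost}(s)\preceq z$ for all $z\in Z$. Admissibility now gives $\mathrm{cost}(s)-z\notin K$. □

## 7 The Classification

**Theorem 7.1** *Let $\Gamma$ be a finite language over a finite set $D$, with costs in a cancellative, partially ordered valuation structure. Let $p>|D|$ be an odd prime. The following are equivalent:*

1. *every feasible instance has, for each symmetry of order $p$, an invariant efficient assignment;*
2. *there are an admissible ranking and a cyclic operation of arity $p$ such that the operation preserves the set of optimal assignments of every instance.*

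*If these conditions hold, then an efficient assignment of any feasible instance can be found in polynomial time, using cost comparisons. Otherwise $\Gamma$ is NP-hard.*

**Proof:** The equivalence follows from Lemma 3.3 and Theorem 3.5. The two conclusions are Theorems 6.4 and 4.1. □

For multi-objective problems the classification is effective, and the scalarisation can be made explicit.

**Theorem 7.2** *For finite languages with rational Pareto costs, the conditions of Theorem 7.1 are decidable.*

*When they hold, there is a tame admissible ranking given by forms with real algebraic coefficients. An optimal assignment for this ranking can be found in polynomial time, even if the multiplicities of constraints are written in binary.*

**Proof:** We work with the costs themselves, and $K=\mathbb N^k\setminus\{0\}$. The *flag* of a tuple of forms $\Lambda=(\lambda_1,\dots,\lambda_r)$ is the sequence $W_0\supseteq\dots\supseteq W_r$, where $W_j$ is the real span of the rational vectors annihilated by $\lambda_1,\dots,\lambda_j$.

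**Testing a ranking.** Fix a flag. For any tuple $\Lambda'$, call $x\in\mathbb R^k$ *$\Lambda'$-positive* if $x\in W_{j-1}$ and $\lambda'_j(x)>0$ for some $j$. When $\Lambda'$ has the given flag and $x$ is rational, this means $x\succ0$.

A test instance is described by a vector $w$ giving the multiplicity of each rotation orbit of constraints. Costs are linear in $w$, so they also make sense for real $w\ge0$. Let $S$ be the set of tuples $\Lambda'$ such that:

- each $\lambda'_j$ vanishes on $W_j$;
- the unit vectors are $\Lambda'$-positive;
- there is no real $w\ge0$, admitting a feasible assignment, such that every feasible cyclic $f$ has a feasible $f'$ for which $\mathrm{cost}_w(f)-\mathrm{cost}_w(f')$ is $\Lambda'$-positive.

Once the support of $w$, the assignments $f'$ and the indices $j$ are chosen, the conditions on $w$ are homogeneous. They consist of rational linear equations and strict linear inequalities, so a real solution yields an integer one. By Lemma 3.3, a tuple with the given flag is therefore tame and admissible exactly when it lies in $S$.

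By Tarski's theorem, $S$ is effectively described by the signs of finitely many rational polynomials. The flag of an algebraic tuple is computable, so we can decide whether such a tuple is tame and admissible.

**Algebraic coefficients.** Let $\Lambda$ be tame and admissible, and take $S$ for its flag. Write the field generated by its coefficients as $\mathbb Q(t,\theta)$, where $t$ is a transcendence basis. Let $M(t,y)\in\mathbb Q[t,y]$ be the minimal polynomial of $\theta$, with denominators cleared. The coefficients of $\Lambda$ have the form $G_i(t,\theta)/Q(t)$, for rational polynomials with $\deg_yG_i<\deg_yM$.

For $t'$ near $t$, let $\theta'$ be the real root of $M(t',y)$ near $\theta$, and define $\Lambda'$ by the same formulas. The polynomials describing $S$ keep their signs, so $\Lambda'\in S$.

Suppose $x$ is rational and $\lambda_j(x)\ne0$. The numerator of $\lambda_j(x)$ is a non-zero rational combination $G$ of the $G_i$. The resultant of $G$ and $M$ with respect to $y$ is then a non-zero rational polynomial in $t$, whose degree is bounded independently of $x$.

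Choose $t'$ algebraic, with each coordinate having degree greater than this bound over the field generated by the preceding coordinates. None of these resultants vanishes at $t'$, so $\lambda'_j(x)\ne0$. Hence $\Lambda'$ has the same flag as $\Lambda$, and is tame and admissible.

**Decidability.** Search in parallel for a tame admissible algebraic tuple and for an instance violating condition 1 of Theorem 7.1. Exactly one search succeeds.

**Binary multiplicities.** Treat a constraint of multiplicity $w$ as a single constraint with cost function $w\phi$. Sections 5, 6.1 and 6.2 still apply, using $w$ times as many copies in Lemma 6.2.

Let $X^j$ be the union of the supports of all $\mu\in\mathcal S$ with $\delta_j(\mu)=0$. Given $\lambda_1(o),\dots,\lambda_j(o)$, this condition on $\mu$ is a system of rational linear equations. So the deletion process of Theorem 6.4, with these equations in place of the cost $z$, computes $X^j$. The instance is feasible exactly when $X^0$ is non-empty.

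By Theorem 6.3 and the argument using (7), $\delta_{j-1}$ vanishes on all fractional assignments on $X^{j-1}$. Each of these is a limit of full ones, which lie in $\mathcal S$. Also, every optimal assignment is on $X^{j-1}$. Hence $\lambda_j(o)$ is the minimum of $\lambda_j(\mathrm{cost})$ on $X^{j-1}$. This is a linear program over a fixed real number field, and can be solved in polynomial time [1].

We can therefore compute $X^0,\dots,X^r$ in turn. Close $X^r$ under each cyclic operation, solve the resulting crisp problems, and return the best feasible assignment found. It is optimal by Theorem 6.3(2). □

The next example shows that "algebraic" cannot be replaced by "rational". It is based on the skew bisubmodularity of [12].

**Example 7.3** Let $D=\{-,0,+\}$, and let $R$ be the binary relation stating that if either argument is $-$, then the other is $+$. Define two vector-valued functions by

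| | $-$ | $0$ | $+$ |
|---|---|---|---|
| $u_1$ | $(0,-1)$ | $(0,0)$ | $(1,0)$ |
| $u_2$ | $(-1,0)$ | $(0,0)$ | $(0,2)$ |

Let $\Gamma$ consist of the crisp constraint $R$ and the four functions $(2,2)\pm u_i$, with Pareto costs. Up to an additive constant, any integer combination $U=au_1+bu_2$ can be imposed on a variable. For the form $\lambda$ with weights $(w_1,w_2)$,
$$\lambda U(+)=aw_1+2bw_2,\qquad\lambda U(-)=-aw_2-bw_1.$$

Suppose $w_1^2\ne2w_2^2$. Then we can choose $a,b$ so that $\lambda U(-)<\lambda U(+)<0$. Impose $U$ on every vertex of a $p$-cycle of $R$-constraints. The best invariant assignment is constantly $+$, and changing one vertex to $-$ improves it.

By Theorem 4.1, applied with $K=\{x\in\mathbb Z^2\mid\lambda(x)>0\}$, minimising $\lambda$ is NP-hard. This covers every non-zero rational weighted sum, and hence every lexicographic sequence of such sums.

Now take the weights $(\sqrt2,1)$, and put $\alpha=1/\sqrt2$. Then $\lambda U(-)=-\alpha\,\lambda U(+)$ for every $U$. Let $x\wedge y$ be $x$ if $x=y$, and $0$ otherwise. Let $\vee_0$ and $\vee_+$ be the commutative idempotent operations with identity $0$ that send $(+,-)$ to $0$ and to $+$ respectively. All three preserve $R$, and
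$$\lambda U(x\wedge y)+\alpha\,\lambda U(x\vee_0y)+(1-\alpha)\,\lambda U(x\vee_+y)=\lambda U(x)+\lambda U(y).$$
So $\wedge$ preserves the optimal assignments of every instance, and so does the cyclic operation $x_1\wedge\dots\wedge x_p$. Hence $\Gamma$ is tractable. □

This example also bears on the question in [8] of whether multimorphisms can describe tractability for partially ordered costs. In the Pareto order, the multimorphism inequality must hold for each criterion separately. Every multimorphism of this $\Gamma$ is therefore a multimorphism of the NP-hard language obtained by erasing the second criterion. So, unless P = NP, no set of multimorphisms of $\Gamma$ guarantees tractability.

Finally, we consider structures that are not cancellative. Let $\mathbf A$ and $\mathbf B$ be finite relational structures with a homomorphism $\mathbf A\to\mathbf B$. The search version of the promise problem $\mathrm{PCSP}(\mathbf A,\mathbf B)$ asks for a homomorphism to $\mathbf B$ from an input that is promised to map to $\mathbf A$ [2].

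**Proposition 7.4** *Let $\Omega=\{0,1\}^3$, ordered componentwise and aggregated by componentwise maximum. Every such search problem is polynomial-time equivalent to $\mathrm{VCSP}(\Gamma)$ for some finite language $\Gamma$ with costs in $\Omega$.*

**Proof:** Put $\alpha=(1,0,0)$, $\beta=(0,0,1)$ and $\gamma=(1,1,0)$. Let $D$ be the disjoint union of $A$, $B$ and $\{*\}$. For each relation symbol $R$, define a cost function with value $\alpha$ on $R^{\mathbf A}$, $\beta$ on $R^{\mathbf B}$, $\gamma$ on $(*,\dots,*)$, and $\infty=(1,1,1)$ elsewhere.

Consider an input with at least one constraint. Its only possible finite costs are $\alpha$, $\beta$, $\gamma$ and $\alpha\oplus\beta$. Cost $\alpha$ is attained exactly when the input maps to $\mathbf A$, and cost $\beta$ exactly when it maps to $\mathbf B$. An assignment of cost $\alpha$, $\beta$ or $\alpha\oplus\beta$ yields a homomorphism to $\mathbf B$.

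Under the promise, cost $\gamma$ is not efficient. So any efficient assignment solves the promise problem.

Conversely, call a solver for the promise problem and check its answer. A homomorphism to $\mathbf B$ has cost $\beta$ and is efficient. If the answer is not such a homomorphism, then the input does not map to $\mathbf A$, and the constant assignment $*$ is efficient. □

## 8 Conclusions and Future Work

For finite languages with cancellative costs, the complexity of finding an efficient assignment is governed by whether symmetry can always be retained. The same criterion and the same algorithm apply to real, lexicographic and multi-objective costs. For rational Pareto costs, every language that is not NP-hard is solved by one fixed lexicographic scalarisation with algebraic weights.

Our results concern finding one efficient assignment. They do not classify the problems of meeting a given budget for each criterion or of listing all efficient costs. They also leave out aggregation by maximum and addition with a ceiling, neither of which is cancellative. By Proposition 7.4, a classification for all partially ordered structures would include one for all finite promise search problems, and we know of no such classification.

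The degree of our polynomial time bound depends on the language, and the free algebra $F$ is very large. It would be useful to know whether a simpler consistency test can take its place.
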